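# Polylogarithmic Newton complexity for Gaussian LP and separable QP problems with proportional dimensions

Claude

*Autonomous unpublished manuscript*

In the Newton Modified Barrier Function (MBF) method of Melman and Polyak, reducing the error by a constant factor costs a logarithmic number of Newton steps once a "hot start" has been found. The bound for finding it contains the factor $\sqrt m$, where $m$ is the number of inequalities. We show that on a standard class of random problems a path-following method replaces this factor by a power of $\ln m$. The class is Todd's Gaussian model for Linear Programming (LP) with its centered starting point, together with the Quadratic Programming (QP) problems obtained by giving each slack a fixed curvature in $[0,1-\delta]$. The number $n$ of variables is assumed to satisfy $\delta m\le n\le(1-\delta)m$ for a fixed $\delta>0$. For each barrier parameter $\mu\in[2^{-m},1)$, with high probability, no slack on the central path changes at a relative rate exceeding $\mathcal O(\ln^3m)$ times that of $\mu$. As a consequence, the exact solution is found with $\mathcal O(\ln^4m)$ factorizations and $\mathcal O(\ln^5m)$ Newton steps, both with high probability and in expectation. For an arbitrary convex QP problem with a constraint matrix of full rank and a centered start, the same method satisfies the optimality conditions to relative accuracy $\varepsilon$, apart from a fraction $\vartheta$ of the constraints, after $\mathcal O(\vartheta^{-1}\ln^2\varepsilon^{-1})$ factorizations.

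**Keywords:** Central path, Newton's method, shifted constraints, "hot start", random linear programs, complexity.

## 1. Introduction

The theory of barrier methods guarantees that $\mathcal O(\sqrt m)$ Newton steps halve the duality gap. In computations, the number of steps hardly depends on $m$. Melman and Polyak [13] explained this for the final stage of the process. For a nondegenerate QP problem, their Newton MBF method reaches a "hot start", after which a constant reduction of the error costs logarithmically many steps. Their bound for reaching the "hot start" is $\mathcal O(\sqrt m\ln C)$, where $C$ is a condition number. They report that in practice it is reached very quickly. This leads to the question whether the slow first stage exists at all for a typical problem.

In the worst case, a large class of long step methods needs $\Omega(m^{1/3})$ steps (see [17]). The bound of Lee and Sidford [11] replaces $\sqrt m$ by $\sqrt n$, up to logarithms, which does not help when $n$ and $m$ are comparable.

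Probabilistic analyses based on Todd's models [16] remove the dependence on the input length, but keep a factor of at least $\sqrt m$ (see [1, 9, 21], and [19] for a recent account). The same holds for the smoothed analysis of Spielman and Teng [15], who point out this remaining gap between theory and practice. The average total curvature of the central path was bounded in [5], without a corresponding bound on the number of steps. Mizuno, Todd and Ye [14] obtained an "anticipated" logarithmic factor by assuming that a new random subspace is drawn at every iteration. That argument is a heuristic, since the scaled subspaces met by a method are all determined by one and the same input.

We prove a polylogarithmic bound for a problem that is drawn only once. It holds for Todd's Gaussian LP model with a centered start, and for a separable QP extension of it, when $n/m$ stays away from $0$ and $1$. On these problems, the error can be halved in polylogarithmically many Newton steps from the first step on. To our knowledge, no bound below a power of $m$ has been published for this model.

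The main result, theorem 3.1, concerns the central path itself. To prove it, we condition on the central point. The constraint subspace is then a modification of rank two of a uniformly distributed subspace, weighted by a determinant. The weight costs only a polynomial factor in probability. The modification is harmless because it is spread over all the constraints whose status is still undecided.

Several tools are borrowed. Conditioning by the coarea formula is standard in the study of condition numbers (see [4]). Leaving out one constraint is the technique of [6]. Repeated corrections with one factorization appear in [7], and truncated barriers in [3]. Network flow algorithms [2, 10] use truncation to take steps that are short only in the maximum norm, and they alter the problem in the troublesome coordinates. The final rounding follows the idea of [20].

Section 2 describes the model and section 3 states the basic theorem. Section 4 presents the method and its worst-case properties. The basic theorem is proved in section 5, and the complexity bound is derived in section 6. Standard facts and two technical proofs are collected in appendix A.

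## 2. Statement of the problem and the random model

Let $Q\in\mathbb R^{(n,n)}$ be symmetric positive semidefinite, and let $A\in\mathbb R^{(n,m)}$ have columns $a_i$ and rank $n$. We consider the problem

$$\min\{\tfrac12x^TQx-a^Tx\mid r(x)=A^Tx-b\ge0\}.\tag{1}$$

Products, quotients and logarithms of vectors are taken componentwise, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean or the spectral norm. The central path $(x_\mu,u_\mu)$, with $r_\mu=r(x_\mu)$, is defined by

$$Qx_\mu-a=Au_\mu,\qquad u_\mu r_\mu=\mu e,\qquad r_\mu>0.\tag{2}$$

**DEFINITION 2.1**

Fix $0<\delta<1/2$. Let $\delta m\le n\le(1-\delta)m$, and let $q\in[0,1-\delta]^m$ be any fixed vector. The *random problem* is problem (1) in which $A$ has independent standard normal entries and

$$Q=A\operatorname{diag}(q)A^T,\qquad a=-Ae,\qquad b=-e.$$

The subspace $V=\operatorname{range}A^T$ is uniformly distributed. In terms of the slacks, the problem reads

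$$\min\Big\{\sum_{i=1}^m\big((1-q_i)r_i+\tfrac12q_ir_i^2\big)\ \Big|\ r\in e+V,\ r\ge0\Big\}.$$

For $q=0$, this is Todd's model $\min\{e^Tr\mid Br=Be,\ r\ge0\}$ with a Gaussian matrix $B$. The pair $x=0$, $u=e$ is the central point for $\mu=1$.

For $0<\mu\le1$, write $r=r_\mu$, $u=u_\mu$ and

$$p=r-e,\qquad z=u-e-qp.$$

Then (2) becomes

$$p\in V,\qquad z\in V^\perp,\qquad z_i=g_i(p_i),\quad\text{where}\quad g_i(t)=\frac{\mu}{1+t}-1-q_it\quad(t>-1).\tag{3}$$

We put $D_i=-g_i'(p_i)=q_i+\mu/r_i^2$ and $D=\operatorname{diag}(D_i)$. The following properties will be used.

**(P1)** System (3) has exactly one solution for every subspace $V$. Indeed, it is the optimality condition for minimizing the coercive, strictly convex function $\sum_i(p_i+\frac12q_ip_i^2-\mu\ln(1+p_i))$ over $V$. By the implicit function theorem, the solution is smooth in $(V,\mu)$.

**(P2)** Let $P$ be the orthogonal projector onto $D^{1/2}V$, and let $w_i=\sqrt\mu/(r_i\sqrt{D_i})\in(0,1]$. Then

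$$\frac{d\ln r_\mu}{d\ln\mu}=w\,(Pw).\tag{4}$$

To see this, differentiate (3) with respect to $\ln\mu$. This gives $\dot z=u-D\dot p$ with $\dot p\in V$ and $\dot z\in V^\perp$. Hence $D^{1/2}\dot p=PD^{-1/2}u=\sqrt\mu\,Pw$.

In sections 3, 5 and 6 and in appendix A, $\ell=\ln m$ and $K\ge1$ is an arbitrary constant. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and $K$, and $m$ is assumed to exceed such a constant.

## 3. Basic theorem for the random problem

By (4), the relative speed of every slack is at most $\|w\|\le\sqrt m$. This is the source of the classical complexity bound. For the random problem, the speed is much smaller.

**THEOREM 3.1**

For the random problem and every fixed $\mu\in[2^{-m},1)$,

$$\Pr\left\{\left\|\frac{d\ln r_\mu}{d\ln\mu}\right\|_\infty>C\ln^3m\right\}\le m^{-K}.$$

The proof is given in section 5. We first describe a method that can take advantage of such a bound.

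## 4. The shifted Newton method

In this section, (1) is an arbitrary convex QP problem. The method keeps a pair $(x,v)$ with $Qx-a=Av$, a barrier parameter $\mu$, and positive working vectors $r\ge r(x)$ and $u\ge v$. Initially, $r=r(x)$ and $u=v$. As in the MBF approach, a constraint may be shifted, which here means that $r_i>r_i(x)$ or $u_i>v_i$.

A step size $0<h\le1/20$ is fixed, and the method maintains

$$\|ur/\mu-e\|_\infty\le h.\tag{5}$$

A *Newton step* is one solution of the primal-dual Newton system

$$Q\Delta x=A\Delta u,\qquad\Delta r=A^T\Delta x,\qquad\Delta r/r+\Delta u/u=2s\tag{6}$$

for a given vector $s$. It requires the matrix $Q+A\operatorname{diag}(u/r)A^T$. We define the linear map $\gamma(s)=\frac12(\Delta r/r-\Delta u/u)$.

**DEFINITION 4.1**

An *outer iteration* consists of the following operations.

(1) Put $\mu^+=(1-h)\mu$, $\kappa_i=\mu^+/(u_ir_i)$ and
$$\varphi_i(y)=\sqrt{\kappa_i+\min\{y^2,1/4\}}-1.$$

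(2) Starting with $s^0=0$, compute $s^{j+1}_i=\varphi_i(\gamma_i(s^j))$ up to $s=s^J$, where $J=\lceil\log_2(9\sqrt m)\rceil$. Solve (6) for this $s$ and put $\gamma=\gamma(s)$.

(3) Put $x^+=x+\Delta x$, $v^+=v+\Delta u$ and
$$r_i^+=r_i(1+s_i+\gamma_i),\qquad u_i^+=u_i(1+s_i-\gamma_i).$$

(4) If $|\gamma_i|>1/2$, *shift* constraint $i$: increase the smaller of the two factors $1+s_i\pm\gamma_i$ so that their product becomes $(1+s_i)^2-1/4$.

An outer iteration takes one factorization and $J=\mathcal O(\ln m)$ Newton steps. For a constraint that has never been shifted, $r_i=r_i(x)$ and $u_i=v_i$.

**LEMMA 4.1**

Let (5) hold. Then:

(1) The new working vectors are positive and satisfy (5) with $\mu^+$.

(2) At most $71h^2m$ constraints are shifted in the iteration.

(3) Suppose that $h\le1/100$, that no shift has occurred so far, and that
$$\|\ln(r/r_\mu)\|_\infty\le1/50,\qquad\|\ln(r_{\mu^+}/r_\mu)\|_\infty\le1/50.$$
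Then no shift occurs, and $\|\ln(r^+/r_{\mu^+})\|_\infty\le1/50$.

*Proof*

Let $\|y\|_*^2=\sum_iu_ir_iy_i^2/\mu$. From (6),

$$\|s\|_*^2-\|\gamma(s)\|_*^2=\Delta r^T\Delta u/\mu=\Delta x^TQ\Delta x/\mu\ge0.$$

Since $1-2h\le\kappa_i\le1$, each $\varphi_i$ is Lipschitz with constant $1/2$, and $|\varphi_i(0)|\le2h$. The inner iteration is therefore a contraction with ratio $1/2$ in $\|\cdot\|_*$. Let $s^\infty$ be its fixed point. Using (5) to change norms, we obtain

$$\|\gamma\|\le4.21h\sqrt m,\qquad\|s^{J+1}-s\|\le h/4,\qquad\max\{\|s-s^\infty\|,\|\gamma-\gamma(s^\infty)\|\}\le h/2.\tag{7}$$

The first inequality proves part (2).

Whether or not a shift occurs, the product of the two factors is

$$(1+s_i)^2-\min\{\gamma_i^2,1/4\}=\kappa_i+(1+s_i)^2-(1+s_i^{J+1})^2.$$

Both $1+s_i$ and $1+s_i^{J+1}$ lie in $[\sqrt{0.9},\sqrt{1.25}]$. Hence the product differs from $\kappa_i$ by at most $0.56h\le h\kappa_i$. The larger factor is positive, and part (1) follows.

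For part (3), put $\alpha=r_{\mu^+}/r-e$ and $\beta=u_{\mu^+}/u-e$. Then $(1+\alpha_i)(1+\beta_i)=\kappa_i$, and the assumptions give $\|\alpha\|_\infty,\|\beta\|_\infty\le1/10$. The step to the central point for $\mu^+$ solves (6) with $s^*=(\alpha+\beta)/2$, so that $\gamma(s^*)=(\alpha-\beta)/2$. It follows that $s^*$ is a fixed point, and $s^*=s^\infty$. By (7), $\|\gamma\|_\infty<1/2$ and $\|s+\gamma-\alpha\|_\infty\le h$. Thus no shift occurs, and $\|r^+/r_{\mu^+}-e\|_\infty\le h/0.9$. □

With $h=1/(20\sqrt m)$ there are no shifts, and we recover the classical bound. Longer steps give the following worst-case statement.

**THEOREM 4.1**

Let $\Lambda=\ln\varepsilon^{-1}\ge1$, $0<\vartheta\le1$ and $h=\vartheta/(80\Lambda)$. Start from a strictly feasible primal-dual pair satisfying (5) with $\mu=\mu_0$. After $\lceil80\Lambda^2/\vartheta\rceil$ outer iterations, $Qx-a=Av$, and

$$r_i(x)>0,\qquad v_i>0,\qquad v_ir_i(x)\le2\varepsilon\mu_0$$

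for all but at most $\vartheta m$ indices.

*Proof*

After $\lceil\Lambda/h\rceil$ iterations, $\mu\le\varepsilon\mu_0$. By lemma 4.1, at most $71h^2m(\Lambda/h+1)\le\vartheta m$ constraints have been shifted. □

The theorem says nothing about the shifted constraints, so it does not bound the error in the objective. For the random problem, we will see that with high probability there are none.

## 5. Proof of the basic theorem

We fix $\mu\in[2^{-m},1)$ and put $\nu=1-\mu$.

### 5.1. BOUNDS ON THE CENTRAL POINT

**DEFINITION 5.1**

A vector $y\ne0$ is *$D$-spread* with constant $c_1>0$ if, for every $t>0$,

$$\sum_i\frac1{1+tD_i}\ge\frac{\delta m}2\quad\text{implies}\quad\sum_i\frac{y_i^2}{1+tD_i}\ge\frac{c_1m\|y\|_\infty^2}{\ell^2}.$$

**LEMMA 5.1**

We always have $4^{-m}\le D_i\le4^m$. There is a constant $c_1=c_1(\delta,K)$ such that, with probability at least $1-Cm^{-K}$, $z$ is $D$-spread and $p$ is $D^{-1}$-spread with constant $c_1$.

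*Proof*

(1) *Bounds valid for every subspace.* From $p^Tz=0$, we get $(u-e)^T(r-e)\ge0$. Hence $\sum_i(r_i+u_i)\le2m$, which gives the bounds on $D_i$.

Put $y=r-\mu e$, so that $u-e=-y/r$ and $p=y-\nu e$. The same inequality reads

$$Y:=\sum_iy_i^2/r_i\le\nu\sum_iy_i/r_i.$$

Since $y_i/r_i<1$, we have $Y\le\nu m$. The Cauchy–Schwarz inequality also gives $Y\le\nu^2\sum_i1/r_i\le2m\nu^2/\mu$. Using the first bound for $\mu\le1/2$ and the second otherwise, we find $Y\le4\nu^2m$. Therefore $\|y\|_1\le\sqrt{2mY}\le3\nu m$ and $\|p\|_1\le4\nu m$. The argument is symmetric in $r$ and $u$, so $\|u-e\|_1\le4\nu m$ and $\|z\|_1\le8\nu m$.

(2) *Bounds in the maximum norm.* The decreasing function $g_i$ has its zero $p_i^\circ$ in $[-\nu,-\nu/2]$, and $g_i(0)=-\nu$.

Delete the column $a_i$. Let $(p',z')$ solve (3) for the remaining columns, with $p_j'=a_j^Tx'$. Extend this pair by $p_i'=a_i^Tx'$ and $z_i'=0$. Then $p'\in V$ and $z'\in V^\perp$, so

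$$\sum_j(p_j-p_j')(z_j-z_j')=0.$$

The terms with $j\ne i$ are nonpositive, and thus $(p_i-p_i')z_i\ge0$. As $z_i$ has the sign of $p_i^\circ-p_i$, the number $p_i$ lies between $p_i^\circ$ and $a_i^Tx'$.

By part (1) and fact (F1) of appendix A, $\|x'\|\le C\nu$ except with exponentially small probability. The vector $x'$ is independent of $a_i$. Hence $|p_i|\le C\nu\sqrt\ell$ except with probability $Cm^{-K-1}$.

The same argument applies to $V^\perp$, represented as the row space of a Gaussian matrix. One deletes its $i$th column, extends $z'$ within $V^\perp$ and puts $p_i'=0$. Then $z_i$ lies between $-\nu$ and $z_i'$. With probability at least $1-Cm^{-K}$, we therefore have

$$\|p\|_\infty,\|z\|_\infty\le C\nu\sqrt\ell,\qquad\|r\|_\infty,\|u\|_\infty\le C\sqrt\ell.\tag{8}$$

By (F1), we may also assume that

$$\|p-p^\circ\|\ge\operatorname{dist}(p^\circ,V)\ge c\nu\sqrt m,\qquad\|z+\nu e\|\ge\operatorname{dist}(\nu e,V^\perp)\ge c\nu\sqrt m.\tag{9}$$

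In view of (8), it remains to bound the two weighted sums of squares from below by $c\nu^2m/\ell$. Let $T=256/\delta^2$.

(3) *The case $t\le T$.* Since $\mu/(1+p_i^\circ)=1+q_ip_i^\circ\ge\delta$,

$$|z_i|=|p_i-p_i^\circ|\Big(q_i+\frac{\mu}{r_i(1+p_i^\circ)}\Big)\ge\frac{\delta|p_i-p_i^\circ|}{r_i}.$$

Also $(1+D_i)r_i^2\le2r_i^2+1\le C\ell$. By (9), $\sum_iz_i^2/(1+D_i)\ge c\nu^2m/\ell$.

Next, $z_i+\nu=-p_i(u_i+q_i)$ and $D_i=q_i+u_i^2/\mu\ge(u_i+q_i)^2/2$. Hence

$$\sum_i\frac{p_i^2}{1+D_i^{-1}}\ge\sum_i\frac{(z_i+\nu)^2}{2+(u_i+q_i)^2}\ge\frac{c\nu^2m}\ell.$$

Inserting $t\le T$ in the denominators loses at most a factor $T$.

(4) *The case $t>T$.* Suppose that $\sum_i(1+tD_i)^{-1}\ge\delta m/2$. The indices with $r_i>16/\delta$ contribute at most $\delta m/8$ to this sum, and so do those with $D_i>\delta/32$. For all other indices,

$$|z_i+1|=|u_i-q_ip_i|\le D_i\max\{1,r_i\}\le1/2.$$

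Thus $\sum_iz_i^2/(1+tD_i)\ge\delta m/16$.

Suppose now that $\sum_i(1+t/D_i)^{-1}\ge\delta m/2$. The indices with $D_i\le5$ contribute at most $\delta m/4$. For the others, $r_i\le1/2$ and $|p_i|\ge1/2$. Thus $\sum_ip_i^2/(1+t/D_i)\ge\delta m/16$. □

### 5.2. THE SUBSPACE, GIVEN THE CENTRAL POINT

The quantities $z$, $D$ and $w$ are functions of $p$. Almost surely, $p\ne0$ and $z\ne0$. By (P1), the subspaces that produce a given $p$ form the set

$$\mathcal F_p=\{V\mid p\in V,\ z\in V^\perp\}.$$

The orthogonal maps fixing $p$ and $z$ act transitively on $\mathcal F_p$. Let $\Pr_p$ and $\mathrm E_p$ refer to the invariant probability measure on this set.

**LEMMA 5.2**

For every measurable set $\mathcal B$ of subspaces, almost surely,

$$\Pr\{V\in\mathcal B\mid p\}\le m\,\big(\Pr\nolimits_p\mathcal B\big)^{1/2}.$$

*Proof*

Let $d(V)=\det(U^TDU)$, where the columns of $U$ are an orthonormal basis of $V$. We show that the conditional distribution of $V$ has density $d/\mathrm E_pd$ with respect to $\Pr_p$.

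The map $V\mapsto p$ takes its values in the set $\sum_ip_ig_i(p_i)=0$. The gradient of this sum is $z-Dp$, whose inner product with $p$ is negative. The set is therefore a smooth hypersurface near $p$.

A tangent vector to the Grassmannian at $V$ is a linear map $X:V\to V^\perp$. Let $\Pi$ be the orthogonal projector onto $V$. Differentiating (3) along $X$ gives $(I-\Pi)\dot p=Xp$, $\Pi\dot z=-X^Tz$ and $\dot z=-D\dot p$. This means that

$$E\dot p=Xp+X^Tz,\qquad E=I-\Pi+\Pi D.$$

The map $X\mapsto Xp+X^Tz$ is onto $(z-p)^\perp$. By symmetry, its normal Jacobian is constant on $\mathcal F_p$.

The matrix $E$ is block triangular with respect to $V\oplus V^\perp$, so $\det E=d(V)$. Moreover, $E^T(z-p)=z-Dp$. Hence $E$ maps the tangent space $(z-Dp)^\perp$ onto $(z-p)^\perp$, multiplying volumes by $d(V)\|z-p\|/\|z-Dp\|$.

Consequently, $V\mapsto p$ is a submersion whose normal Jacobian on $\mathcal F_p$ is a constant multiple of $1/d(V)$. The coarea formula (see [4, section 17.3]) gives the stated density. By lemma A.1, $\mathrm E_pd^2\le m^2(\mathrm E_pd)^2$, and the Cauchy–Schwarz inequality completes the proof. □

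### 5.3. PROJECTION ONTO A SCALED RANDOM SUBSPACE

In this subsection, $D$, $z$ and $w$ are deterministic. Let $V_0$ be a uniformly distributed subspace of dimension $n$, let $P_0$ be the orthogonal projector onto $D^{1/2}V_0$, and put

$$k=\sum_i(P_0)_{ii}\big(1-(P_0)_{ii}\big).$$

The number $k$ measures how many constraints are undecided. It does not change when $P_0$ is replaced by $I-P_0$.

**LEMMA 5.3**

Let $\delta m\le n\le(1-\delta)m$, $4^{-m}\le D_i\le4^m$ and $\|w\|_\infty\le1$. Let $z$ be $D$-spread with constant $c_1$, and put $\xi=P_0D^{-1/2}z$. With probability at least $1-Cm^{-K}$,

$$\|P_0w\|_\infty\le C\sqrt\ell,\qquad\frac{|\xi^Tw|}{\|\xi\|}\le C\ell\sqrt{k+\ell^3},\qquad\frac{\|\xi\|_\infty}{\|\xi\|}\le\frac{C\ell^2}{\sqrt{k+\ell^3}}.$$

Here the constants may also depend on $c_1$.

*Proof*

Assume that $\|z\|_\infty=1$ and $D_1\ge\dots\ge D_m$. Write $V_0=\operatorname{range}G^T$, where $G$ is a standard Gaussian $n\times m$ matrix with columns $G_i$. With $H=GDG^T$,

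$$P_0=D^{1/2}G^TH^{-1}GD^{1/2},\qquad\xi=D^{1/2}G^TH^{-1}Gz,\qquad\|\xi\|^2=z^TG^TH^{-1}Gz.$$

By (F1), we may assume that the singular values of $G$ lie in $[c\sqrt m,3\sqrt m]$. Let $L=C_1\ell^3$, where $C_1\ge1$ is chosen in part (3).

(1) *Regularization.* Let $F(\theta)=\theta\operatorname{tr}(H+\theta I)^{-1}$, and let $\theta$ be the least integer power of two with $F(\theta)\ge L$. Then $F(\theta)\le2F(\theta/2)<2L$. The bounds on $D$ and $G$ give $8^{-m}\le\theta\le8^m$. Define

$$B=(H+\theta I)^{-1},\qquad t=L/\theta,\qquad H_i=H-D_iG_iG_i^T,\qquad t_i=G_i^T(H_i+\theta I)^{-1}G_i.$$

By interlacing of eigenvalues, $\theta\operatorname{tr}(H_i+\theta I)^{-1}\in[L,2L+1]$.

For a fixed $\theta'$, the matrix $\theta'(H_i+\theta'I)^{-1}$ is independent of $G_i$ and has norm at most one. If its trace is at least $L$, then by (F2) its quadratic form at $G_i$ is within a factor two of the trace, except with probability $2\exp(-cL)$. Taking a union over $i$ and the $\mathcal O(m)$ possible values of $\theta$, we may assume that

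$$t/2\le t_i\le5t\quad\text{for all }i.\tag{10}$$

The Sherman–Morrison formula gives

$$G_i^TBG_i=\frac{t_i}{1+t_iD_i},\qquad\tau_i:=D_iG_i^TBG_i=\frac{t_iD_i}{1+t_iD_i}.$$

We have $\sum_i\tau_i=n-F(\theta)$ and $\tau_i\le(P_0)_{ii}$. Since $\operatorname{tr}P_0=n$, the number $k'=\sum_i\tau_i(1-\tau_i)$ satisfies $|k'-k|\le2L$.

By (10), $\sum_i(1+tD_i)^{-1}\ge\frac12\sum_i(1-\tau_i)\ge\delta m/2$. As $z$ is $D$-spread,

$$S:=\sum_iz_i^2G_i^TBG_i\ge\frac{c_1tm}{2\ell^2}.\tag{11}$$

(2) *The least eigenvalue of $H$.* We may assume that the conclusion of lemma A.2 holds for all integers $j\in[L,m-n]$. We show that then

$$k\ge10L\quad\text{implies}\quad\|H^{-1}\|\le C\ell t/k.\tag{12}$$

If $k\ge10L$, then $k'\ge4k/5\ge8L$. Moreover,

$$k'\le\sum_{i\le n}(1-\tau_i)+\sum_{i>n}\tau_i=2\sum_{i>n}\tau_i+F(\theta).$$

Thus $\sum_{j\ge1}\tau_{n+j}\ge3k'/8$, and the terms with $j\ge k'/8$ sum to at least $k'/4$. Comparison with the harmonic series yields a $j\ge k'/8\ge L$ with $j\tau_{n+j}\ge k'/(4\ell)$. Since $\tau_i\le5tD_i$,

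$$\frac1{jD_{n+j}}\le\frac{20\ell t}{k'}.$$

The numbers $\tau_i$ below $1/2$ sum to at most $2k'$. Hence at least $n-2L-2k'\ge n-3k'$ indices have $\tau_i\ge1/2$. For these indices,

$$D_i^{-1}=t_i(1-\tau_i)/\tau_i\le20t\tau_i(1-\tau_i).$$

It follows that the $n+j$ smallest numbers $D_i^{-1}$, with at most $j+3k'\le25j$ exceptions, sum to at most $20tk'$. Therefore

$$\sum_{i\le n+j}D_i^{-1}\le20tk'+25j/D_{n+j}.$$

Substitution in lemma A.2 proves (12).

(3) *Random signs.* Replace $G$ by $G\operatorname{diag}(\sigma)$, where $\sigma$ is an independent vector of random signs. This preserves the distribution of $V_0$ and changes none of $H$, $B$, $k$, $\tau_i$ and $S$. We fix a matrix $G$ satisfying (10)–(12) and use only the randomness of $\sigma$.

Put $Z=\operatorname{diag}(z)$ and $W=\operatorname{diag}(w)$. Then $\|\xi\|^2\ge\sigma^TM_1\sigma$, where $M_1=ZG^TBGZ$. This matrix is positive semidefinite with trace $S$, and by (11),

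$$\|M_1\|\le9mt/L\le18S/(c_1C_1\ell).$$

If $C_1$ is large enough, (F2) shows that, except with probability $2m^{-K}$,

$$\|\xi\|^2\ge S/2.\tag{13}$$

(4) *The inner product with $w$.* Since $H^{-1}=B+\theta H^{-1}B$, the Cauchy–Schwarz inequality gives

$$|\xi^Tw|\le|\sigma^TM_2\sigma|+\|\xi\|\,\|M_3\sigma\|,$$

where $M_2=ZG^TBGD^{1/2}W$ and $M_3=\theta H^{-1/2}BGD^{1/2}W$. We have

$$\|M_3\|\le1,\qquad\|M_3\|_F^2\le\theta^2\operatorname{tr}B^2\le2L,\qquad\|M_2\|_F^2\le\operatorname{tr}(ZG^TBHBGZ)\le S,$$

and, by (10) and (11),

$$|\operatorname{tr}M_2|\le\sum_i\sqrt{t_i\tau_i(1-\tau_i)}\le\sqrt{5tmk'}\le C\ell\sqrt{Sk'}.$$

By (F2), except with probability $Cm^{-K}$, we have $\|M_3\sigma\|^2\le3L$ and $|\sigma^TM_2\sigma-\operatorname{tr}M_2|\le C\ell\sqrt S$. Together with (13), this proves the second inequality of the lemma.

(5) *The components.* The number $\sigma_i(P_0w)_i$ is a linear form in $\sigma$ whose coefficient vector has norm at most one. The first inequality thus follows from (F2).

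Similarly, $\sigma_i\xi_i=\sqrt{D_i}\,G_i^TH^{-1}GZ\sigma$. The squared norm of its coefficient vector is at most

$$9mD_iG_i^TH^{-2}G_i\le9m\|H^{-1}\|.$$

Hence $\|\xi\|_\infty^2\le C\ell m\|H^{-1}\|$, except with probability $Cm^{-K}$. If $k\ge10L$, then (11)–(13) give $\|\xi\|_\infty^2\le C\ell^4\|\xi\|^2/k$, which is the third inequality. If $k<10L$, that inequality follows from $\|\xi\|_\infty\le\|\xi\|$. □

### 5.4. FINAL RESULT

*Proof of theorem 3.1*

Fix a vector $p$ for which the conclusions of lemma 5.1 hold with $K+1$ in place of $K$. If $V_0$ is uniformly distributed, then

$$V=\operatorname{span}(p)+(V_0\cap z^\perp)$$

belongs to $\mathcal F_p$ almost surely. Its distribution is invariant under the orthogonal maps fixing $p$ and $z$, so it equals $\Pr_p$.

Let $\hat\xi$ and $\hat\eta$ be the unit vectors in the directions of

$$P_0D^{-1/2}z\qquad\text{and}\qquad(I-P_0)D^{1/2}p.$$

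They are orthogonal. The projector onto $D^{1/2}(V_0\cap z^\perp)$ is $P_0-\hat\xi\hat\xi^T$. The component of $D^{1/2}p$ orthogonal to this subspace lies in the span of $\hat\xi$ and $\hat\eta$. Hence

$$P=P_0-\hat\xi\hat\xi^T+\zeta\zeta^T$$

for a unit vector $\zeta$ in that span, and

$$\|Pw\|_\infty\le\|P_0w\|_\infty+2\big(\|\hat\xi\|_\infty+\|\hat\eta\|_\infty\big)\big(|\hat\xi^Tw|+|\hat\eta^Tw|\big).\tag{14}$$

The matrix $I-P_0$ is the projector onto $D^{-1/2}V_0^\perp$. We may therefore apply lemma 5.3 to $(V_0,D,z)$ and to $(V_0^\perp,D^{-1},p)$, with $2K+4$ in place of $K$. The number $k$ is the same in both cases, so it cancels in (14). We obtain

$$\Pr\nolimits_p\{\|Pw\|_\infty>C\ell^3\}\le Cm^{-2K-4}.$$

By lemma 5.2, the conditional probability of this event, given $p$, is at most $Cm^{-K-1}$. Adding the exceptional probability from lemma 5.1 and using (4) proves the theorem. □

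## 6. Complexity estimation

We first determine how far the path has to be followed.

**LEMMA 6.1**

For the random problem, the following hold.

(1) Let $0<\eta\le\delta/2$. With probability at least $1-Cm^{3/2}\eta$, every optimal pair $(x^*,u^*)$ satisfies $r_i(x^*)+u_i^*>\eta$ for all $i$.

(2) Almost surely, the active set $I$ of an optimal pair determines this pair as the unique solution of

$$Qx-a=Au,\qquad r_i(x)=0\quad(i\in I),\qquad u_i=0\quad(i\notin I).\tag{15}$$

*Proof*

(1) Write $a_i=t\hat a$ with $\|\hat a\|=1$, and fix $\hat a$ and the other columns. Suppose that the values $t<t'$ both admit optimal pairs with $r_i+u_i\le\eta$. Define $(p,z)$ and $(p',z')$ for these pairs as in section 2.

Subtract the two equations $Az=0$ and take the inner product with $x'-x$. This gives

$$\sum_{j\ne i}(z_j'-z_j)(p_j'-p_j)+(t'z_i'-tz_i)\Big(\frac{p_i'}{t'}-\frac{p_i}t\Big)=0.$$

By complementarity, the sum is nonpositive. The last product is therefore nonnegative.

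With $\rho=1-q_i\in[\delta,1]$, we have $p_i,p_i'\in[-1,-1+\eta]$ and $z_i,z_i'\in[-\rho-\eta,-\rho+\eta]$. If $t'/t>(\rho+\eta)/(\rho-\eta)$, the first factor of the product is negative and the second is positive, which is impossible. The values of $\ln t$ in question thus lie in an interval of length $4\eta/\delta$.

Since $t^2$ has the $\chi^2_n$ distribution, the density of $\ln t$ is at most $C\sqrt n$. A union over $i$ proves part (1).

(2) Almost surely, any $n$ columns of $A$ are independent, no vector of $V$ has more than $n$ components equal to $-1$, and no vector of $V^\perp$ has more than $m-n$ such components. Thus $|I|\le n$. Outside $I'=I\cup\{i\mid q_i>0\}$ we have $z_i=-1$, so $|I'|\ge n$.

A solution of the homogeneous version of (15) has $x^TQx=0$. Hence $a_i^Tx=0$ for $i\in I'$, which gives $x=0$ and then $u=0$. □

**THEOREM 6.1**

For every $\delta$ and $K$, there is a $c_0>0$ with the following property for all sufficiently large $m$. Apply the shifted Newton method to the random problem of definition 2.1, starting from $x=0$, $v=e$, $\mu=1$, with $h=c_0/\ln^3m$. Then, with probability at least $1-m^{-K}$:

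(1) No constraint is shifted as long as $\mu^+\ge2^{-m}$. For every $\varepsilon\in[2^{1-m},1/2]$, a feasible primal-dual pair with duality gap at most $2\varepsilon m$ is reached in $\mathcal O(\ln^3m\,\ln\varepsilon^{-1})$ outer iterations.

(2) After $\mathcal O(\ln^4m)$ outer iterations, system (15) with $I=\{i\mid u_i>r_i\}$ yields the exact solution. This takes

$$\mathcal O(\ln^4m)\ \text{factorizations}\qquad\text{and}\qquad\mathcal O(\ln^5m)\ \text{Newton steps}.\tag{16}$$

If the method is restarted with $h=1/(20\sqrt m)$ in case of failure, the exact solution is found almost surely, and (16) bounds the expected cost.

*Proof*

(1) Apply theorem 3.1 with $K+3$ in place of $K$. Consider the set of values $\ln\mu\in[-m\ln2,0]$ at which the speed exceeds $C\ell^3$. By Fubini's theorem, its expected measure is at most $m^{-K-2}$. By Markov's inequality, its measure is at most $1/(100\sqrt m)$, except with probability $100m^{-K-3/2}$. On this set, the speed is at most $\sqrt m$. For all steps with $\mu^+\ge2^{-m}$, we therefore have

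$$\|\ln(r_{\mu^+}/r_\mu)\|_\infty\le2hC\ell^3+1/100\le1/50,$$

provided that $c_0$ is small enough. Part (3) of lemma 4.1 and induction show that no shift occurs. The duality gap is $u^Tr\le2m\mu$.

(2) Let $r^*=r(x^*)$, and suppose that $r_i^*+u_i^*\ge\eta$ for all $i$. For an iterate without shifts, $(u-u^*)^T(r-r^*)\ge0$. Hence

$$r^Tu^*+u^Tr^*\le2m\mu.$$

Let $\mu<\eta^2/(8m^2)$. For an active constraint,

$$r_i^2\le4m^2\mu^2/\eta^2<\mu/2\le u_ir_i,$$

so that $r_i<u_i$. In the same way, $u_i<r_i$ for a passive constraint. By lemma 6.1, we can take $\eta=m^{-K-2}$, except with probability $Cm^{-K-1/2}$. The required $\mu$ is then reached in $\mathcal O(\ell/h)$ outer iterations, which proves (16).

For the last statement, we may assume that $K\ge2$. Success is recognized by checking the signs in the solution of (15). After a restart, we perform this check at every iteration. There are no shifts, so the restarted method stops within $\mathcal O(\sqrt m\ln(m/\eta^*))$ outer iterations, where $\eta^*=\min\{1,\min_i(r_i^*+u_i^*)\}$. By lemma 6.1, this number has second moment $\mathcal O(m\ell^2)$. A restart has probability at most $m^{-2}$, so by the Cauchy–Schwarz inequality it adds $o(1)$ iterations in expectation. □

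## 7. Concluding remarks

In [13], the complexity is split into a slow stage before the "hot start" and a fast stage after it. On the random problems considered here, the slow stage can be avoided. The barrier parameter is halved every $\mathcal O(\ln^3m)$ factorizations from the outset. The optimal pair, around which the "hot start" region lies, is found without any dependence on a condition number or on the input length.

Theorem 3.1 is a statement about the classical central path and can be used with other methods. The bound (16) is proved for the method of section 4 in exact arithmetic. We have not proved it for the fixed-parameter MBF iteration or for the step rules of existing codes.

The proof relies on the rotational invariance of the subspace, on the separable objective with $q_i\le1-\delta$, and on $n/m$ staying away from $0$ and $1$. It leaves open the cases of an arbitrary matrix $Q$, of sparse random matrices, and of small perturbations of an arbitrary matrix as in [15]. We have not tried to optimize the powers of $\ln m$.

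## Appendix A

### A.1. STANDARD FACTS

**(F1)** Let $G$ be a standard Gaussian $N\times M$ matrix with $N\le(1-\delta/2)M$. With probability at least $1-C\exp(-cM)$, for all $x$,

$$c\sqrt M\|x\|\le\|G^Tx\|\le3\sqrt M\|x\|,\qquad\|G^Tx\|_1\ge cM\|x\|.$$

For a fixed vector $y$, we have $\operatorname{dist}(y,\operatorname{range}G^T)\ge c\|y\|$ with the same probability. The bound in the $1$-norm is Kashin's theorem for a random subspace (see [12, chapter 6]). For the others, see [18].

**(F2)** Let $\sigma$ have independent random signs, or independent standard normal entries. For a fixed vector $y$, a fixed matrix $M$ and $\lambda>0$, the inequalities of Hoeffding and of Hanson and Wright (see [18]) state that

$$\Pr\{|y^T\sigma|>\lambda\|y\|\}\le2\exp(-\lambda^2/2),$$

$$\Pr\{|\sigma^TM\sigma-\operatorname{tr}M|>\lambda\}\le2\exp\big(-c\min\{\lambda^2/\|M\|_F^2,\ \lambda/\|M\|\}\big).$$

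For positive semidefinite $M$, we also use $\|M\|_F^2\le\|M\|\operatorname{tr}M$.

**(F3)** For a standard Gaussian matrix $G$ and fixed matrices $Y$ and $R$,

$$\mathrm E\|YGR\|\le\|Y\|\,\|R\|_F+\|Y\|_F\|R\|.$$

If $G$ is $n\times(n+j)$ with $j\ge4$, then with probability at least $1-5\exp(-j)$ its pseudoinverse satisfies

$$\|G^\dagger\|\le C\sqrt{n+j}/j,\qquad\|G^\dagger\|_F\le C\sqrt{n/j}.$$

These are consequences of propositions 10.1 and 10.4 in [8].

### A.2. THE SECOND MOMENT OF THE DETERMINANT

**LEMMA A.1**

In the notation of lemma 5.2, $\mathrm E_pd^2\le m^2(\mathrm E_pd)^2$.

*Proof*

Take $U=[\,p/\|p\|,\ U'\,]$, where $U'$ is a uniformly distributed orthonormal frame of $n-1$ vectors in $\mathcal N=\{p,z\}^\perp$. The Cauchy–Binet formula gives

$$d=\sum_{|I|=n}(\det U_I)^2\prod_{i\in I}D_i,$$

where $U_I$ consists of the rows with indices in $I$.

If $p_I=0$, then $\det U_I=0$. Otherwise, $\det U_I$ is a constant multiple of $\det(Y^TU')$, where the columns of $Y$ are a basis of the vectors supported on $I$ and orthogonal to $p$. Projecting these columns onto $\mathcal N$ does not change the determinant. Each term of $d$ is therefore a nonnegative multiple of a variable $X=\det(Y^TU')^2$, with $Y$ a fixed orthonormal frame in $\mathcal N$.

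Write a standard Gaussian $(m-2)\times(n-1)$ matrix, in coordinates of $\mathcal N$, as $G=U'(G^TG)^{1/2}$. The two factors are independent, and

$$\det(Y^TG)^2=X\det(G^TG).$$

The left-hand side is distributed as a product of independent variables $\chi_1^2,\dots,\chi^2_{n-1}$. Hence

$$\frac{\mathrm EX^2}{(\mathrm EX)^2}\le\prod_{j=1}^{n-1}\frac{j+2}j=\frac{n(n+1)}2\le m^2.$$

Minkowski's inequality extends this bound to the sum $d$. □

### A.3. A WEIGHTED GAUSSIAN MATRIX

**LEMMA A.2**

Let $G$ be a standard Gaussian $n\times m$ matrix, $D_1\ge\dots\ge D_m>0$ and $4\le j\le m-n$. With probability at least $1-6\exp(-j)$,

$$\|(GDG^T)^{-1}\|\le C\Big(\frac1{j^2}\sum_{i\le n+j}D_i^{-1}+\frac1{jD_{n+j}}\Big).$$

*Proof*

Let $M=n+j$, and let $\bar G$ consist of the first $M$ columns of $G$. Put

$$Y=(\bar G\bar G^T)^{-1}\bar G,\qquad R=\operatorname{diag}(D_1^{-1/2},\dots,D_M^{-1/2}).$$

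For every $x$, we have $x=(YR)R^{-1}\bar G^Tx$ and $\|R^{-1}\bar G^Tx\|^2\le x^TGDG^Tx$. Therefore $\|(GDG^T)^{-1}\|\le\|YR\|^2$.

The matrix $Y$ has the same distribution as $YO$, where $O$ is an independent, uniformly distributed orthogonal matrix. Take for $O$ the polar factor of an independent standard Gaussian $M\times M$ matrix $\Gamma$. By invariance, $\mathrm E(\Gamma\mid O)=\alpha O$, where

$$\alpha=M^{-1}\mathrm E\operatorname{tr}(\Gamma^T\Gamma)^{1/2}\ge M^{-1}\mathrm E\big(\|\Gamma\|_F^2/\|\Gamma\|\big)\ge c\sqrt M.$$

Fix $Y$. The function $\Gamma\mapsto\|Y\Gamma R\|$ is Lipschitz with constant $\|Y\|\,\|R\|$. Jensen's inequality, (F3) and Gaussian concentration (see [18]) give

$$\big(\mathrm E\|YOR\|^j\big)^{1/j}\le\frac C{\sqrt M}\Big(\|Y\|\,\|R\|_F+\|Y\|_F\|R\|+\sqrt j\,\|Y\|\,\|R\|\Big).$$

By Markov's inequality, $\|YOR\|$ is at most three times the right-hand side, except with probability $\exp(-j)$. Inserting the bounds of (F3) for $Y$, we obtain

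$$\|YOR\|\le C\big(\|R\|_F/j+\|R\|/\sqrt j\big).$$

Squaring completes the proof. □

## Appendix B: Notation

$V=\operatorname{range}A^T$, $\ p=r-e$, $\ z=u-e-qp$

$D_i=q_i+\mu/r_i^2$, $\ w_i=\sqrt\mu/(r_i\sqrt{D_i})$

$P$, $P_0$: the orthogonal projectors onto $D^{1/2}V$ and $D^{1/2}V_0$

$k=\sum_i(P_0)_{ii}(1-(P_0)_{ii})$

$\mathcal F_p=\{V\mid p\in V,\ z\in V^\perp\}$, with invariant measure $\Pr_p$

$\ell=\ln m$, $\ \nu=1-\mu$, $\ \mu^+=(1-h)\mu$

$\|\cdot\|_F$: the Frobenius norm
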